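# Value-Oracle Lower Bounds for Monotone DR-Submodular Knapsack Maximization over Distributive Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gottschalk and Peis showed that a monotone DR-submodular function on the ideals of an $n$-element poset can be maximized within $1-1/e$ under a cardinality constraint. Under a complexity assumption, they also ruled out every constant ratio for a knapsack constraint. We prove unconditional lower bounds for the knapsack problem. They hold for randomized algorithms that know the poset and the weights and have unlimited time, but make polynomially many value queries.

For weights in $\{0,1\}$, no such algorithm achieves the ratio $n^{-1/3+\varepsilon}$, even for matroid rank functions on posets of height two. The exponent is optimal for query-bounded algorithms: $O(n^2)$ queries and exponential time give the ratio $\Omega((n\log n)^{-1/3})$.

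We also determine what happens between the cardinality case and the general case. If no element weighs more than $\rho$ times an element above it, a polynomial-time greedy algorithm achieves $1-e^{-1/\rho}$. We show that for every $1\le\rho\le n^{1/3-\varepsilon}$, polynomially many queries cannot improve this by a factor $1+\varepsilon$. The hard instances combine the matroids of Balcan and Harvey with polynomial interpolation.

## 1 Introduction

A set function is submodular if the gain from adding an element can only fall as the set grows. When the elements have prerequisites, the admissible sets are the ideals of a poset $P=(\mathcal N,\preceq)$, and they form a distributive lattice $\mathcal D(P)$. Gottschalk and Peis [5] extended diminishing returns (DR) to this domain by also requiring that gains can only fall as one moves up in $P$.

We study the problem
$$\max\{f(S): S\in\mathcal D(P),\ w(S)\le B\},\tag{1}$$
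where $f:\mathcal D(P)\to\mathbb R_+$ is monotone and DR-submodular, $w:\mathcal N\to\mathbb R_+$ and $B\ge0$. Throughout, $n=|\mathcal N|$.

Two results of [5] are far apart. For unit weights, the greedy algorithm achieves $1-1/e$. For weights in $\{0,1\}$, the problem is hard to approximate within a factor of roughly $2^{(\log n)^\delta}$, unless 3-SAT has subexponential algorithms. The hard instances place free elements above costly ones. To measure this effect, we call $w$ *$\rho$-consistent*, for $\rho\ge1$, if
$$w(x)\le\rho\,w(y)\quad\text{whenever }x\preceq y.$$
We ask how large the loss in (1) can be in the value oracle model, and how it depends on $\rho$.

### 1.1 Our results

Our main results are lower bounds. They hold for fixed $\varepsilon>0$ and large $n$, against randomized algorithms that make up to $n^{(\log n)^{1/3}}$ queries. They use no complexity assumption.

*Weights in $\{0,1\}$.* The ratio $n^{-1/3+\varepsilon}$ cannot be achieved (Theorem 5). This remains true if $P$ has height two, $f$ is a matroid rank function, and the algorithm may exceed the budget by a factor $(\log n)^3$.

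*$\rho$-consistent weights.* For $1\le\rho\le n^{1/3-\varepsilon}$, the ratio $(1+\varepsilon)(1-e^{-1/\rho})$ cannot be achieved, even with weights in $\{1,\rho\}$ (Theorem 6). In particular, the guarantee $1-1/e$ of [5] does not extend to any fixed $\rho>1$.

*Cardinality constraints without DR.* If $f$ is only monotone and submodular, the ratio $n^{-1/3+\varepsilon}$ is already out of reach for unit weights (Corollary 8).

*Matching algorithms.* Two short arguments show that these bounds are sharp. Sviridenko's algorithm achieves $1-e^{-1/\rho}$ in polynomial time (Theorem 3). For arbitrary weights, and without DR, $O(n^2)$ queries give the ratio $\Omega((n\log n)^{-1/3})$ (Theorem 4). The second algorithm takes exponential time, and we do not determine the best polynomial-time ratio for arbitrary weights.

### 1.2 Related Work

For monotone set functions, Sviridenko [15] obtained $1-1/e$ under a knapsack constraint. Nemhauser and Wolsey [11] showed that polynomially many queries cannot give a better constant. Soma and Yoshida [13] obtained $1-1/e-\varepsilon$ for DR-submodular functions on the integer lattice.

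On more general lattices, positive results assume $\rho=1$, which is called order consistency. Under this assumption, Nakashima and Maehara [10] obtained $(1-1/e)/2$. Maehara, Nakashima and Yamaguchi [8] obtained $1-1/e-\varepsilon$ on distributive lattices, for any constant number of such constraints.

The hardness proof in [5] is a reduction from densest $k$-subhypergraph with $f(S)=|S|$. Stronger assumptions give stronger bounds for problems of this kind. For example, Manurangsi [9] proved $n^{1-\varepsilon}$-hardness for the closely related balanced biclique problem, assuming the Small Set Expansion Hypothesis and $NP\not\subseteq BPP$. Such reductions concern running time and produce instances that need no queries at all, so they are incomparable with our results. The oracle bounds of Iyer and Bilmes [7] and of Bruggmann and Zenklusen [2] hide the constraint, which in (1) is part of the input. To our knowledge, the best previous unconditional bound for (1) is the constant $1-1/e$ from [11].

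In the other direction, Goemans et al. [4] approximate a monotone submodular function everywhere within $O(\sqrt n\log n)$ using polynomially many queries. With unlimited time, this gives the same factor for (1).

The closest technical predecessor is the work of Balcan and Harvey [1]. Given a superpolynomial family of almost disjoint sets, they construct matroids in which each member has low or high rank as prescribed, with a gap of $\tilde\Omega(n^{1/3})$. We use their rank formula. However, it controls only the members of the family, whereas we need *every* ideal within the budget to have low rank.

Our main contribution is a poset for which this can be arranged. Its analysis uses the interpolation step of Sudan's decoder [14], in the multivariate form familiar from [12]. The same principle underlies Walsh's theorem that large sets occupying few residue classes are algebraic [17].

The table summarizes the situation for monotone functions on distributive lattices.

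| Setting | Achievable | Impossible with polynomially many queries |
|---|---|---|
| cardinality, DR | $1-1/e$ [5] | $1-1/e+\varepsilon$ [11] |
| $\rho$-consistent, $\rho\le n^{1/3-\varepsilon}$, DR | $1-e^{-1/\rho}$ | $(1+\varepsilon)(1-e^{-1/\rho})$ |
| arbitrary weights, DR | $\Omega((n\log n)^{-1/3})$, exponential time | $n^{-1/3+\varepsilon}$ |
| cardinality, no DR | $\Omega((n\log n)^{-1/3})$, exponential time | $n^{-1/3+\varepsilon}$ |

Section 2 fixes the terminology and Section 3 gives the two algorithms. Section 4 derives the lower bounds from one family of instances, which is constructed in Section 5.

## 2 Preliminaries

We write $\log$ for the binary logarithm, $S+x$ for $S\cup\{x\}$, and $f(X\mid S)$ for $f(S\cup X)-f(S)$.

### 2.1 Posets and Diminishing Returns

An *ideal* is a downward closed subset of $\mathcal N$. An element $x$ is *addable* to an ideal $S$ if $x\notin S$ and $S+x$ is an ideal. A function $f$ on $\mathcal D(P)$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all ideals $S,T$. It is *DR-submodular* if
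$$f(x\mid S)\ge f(y\mid T)$$
whenever $S\subseteq T$ are ideals, $x\preceq y$, $x$ is addable to $S$, and $y$ is addable to $T$. The case $x=y$ is equivalent to submodularity.

The following observation also drives the greedy analysis in [5].

**Lemma 1.** *Let $f$ be monotone and DR-submodular, and let $O,S$ be ideals. For $y\in O\setminus S$, let $\pi(y)\preceq y$ be a minimal element of $O\setminus S$. Then $\pi(y)$ is addable to $S$, and*
$$f(O)-f(S)\le\sum_{y\in O\setminus S}f(\pi(y)\mid S).$$

*Proof.* All predecessors of $\pi(y)$ lie in $O$, and by minimality they lie in $S$. Add the elements of $O\setminus S$ to $S$ along a linear extension. The gain of $y$ is at most $f(\pi(y)\mid S)$, and the final value is at least $f(O)$. ∎

### 2.2 The Oracle Model

An algorithm receives $P$, $w$ and $B$ explicitly. It may query $f$ on any ideal, feasible or not. We write $OPT$ for the optimal value.

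**Lemma 2.** *Let $f_0$ be a fixed function and $f$ a random function on $\mathcal D(P)$, such that $\Pr[f(I)\ne f_0(I)]\le p$ for every ideal $I$. If an algorithm making at most $Q$ queries is run on $f$, its output $I$ satisfies $f(I)=f_0(I)$ with probability at least $1-(Q+1)p$.*

*Proof.* Fix the random bits of the algorithm and run it on $f_0$. With probability at least $1-(Q+1)p$, the two functions agree on all queries and on the output of this run. The run on $f$ is then identical. ∎

## 3 Knapsack Constraints on Distributive Lattices: Algorithms

### 3.1 Weights that are $\rho$-consistent

**Theorem 3.** *For $\rho$-consistent weights, problem (1) has a deterministic polynomial-time $(1-e^{-1/\rho})$-approximation.*

The elements of weight zero form an ideal, and by monotonicity we may include it from the start. We therefore assume that all weights are positive. The algorithm and its analysis follow Sviridenko [15].

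> **Algorithm 1.** For each feasible ideal $Y$ with $|Y|\le3$, start with $S=Y$. While some undiscarded element is addable to $S$, choose one, $x$, that maximizes $f(x\mid S)/w(x)$. Add $x$ to $S$ if $w(S+x)\le B$, and discard it otherwise. Return the best ideal found.

*Proof of Theorem 3.* Let $O$ be optimal. We may assume $|O|>3$. Build $Y\subseteq O$ from $\emptyset$ in three steps, each time adding an addable element of $O$ with the largest gain.

Consider the run that starts from $Y$. If it discards no element of $O$, it ends with $S\supseteq O$. Otherwise, let $x_p$ be the first discarded element of $O$, and let $x_1,\dots,x_{p-1}$ be the elements accepted before it. Put $S_i=Y\cup\{x_1,\dots,x_i\}$ and $B'=B-w(Y)>0$.

When $x_i$ is chosen, all minimal elements of $O\setminus S_{i-1}$ are candidates. Lemma 1 and $w(\pi(y))\le\rho w(y)$ give
$$f(O)-f(S_{i-1})\le\frac{f(x_i\mid S_{i-1})}{w(x_i)}\,\rho B'.$$
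The left side is nonnegative because $S_{i-1}$ is feasible. Hence
$$f(O)-f(S_i)\le e^{-w(x_i)/(\rho B')}\big(f(O)-f(S_{i-1})\big).$$
Since $\sum_{i\le p}w(x_i)>B'$, we obtain $f(S_p)\ge(1-e^{-1/\rho})f(O)+e^{-1/\rho}f(Y)$.

In each of the three steps that built $Y$, some $x\preceq x_p$ was a candidate. By the DR property, each step gained at least $f(x_p\mid S_{p-1})$. Thus $f(S_{p-1})\ge f(S_p)-f(Y)/3$, and the theorem follows from $e^{-1/\rho}>1/3$. ∎

### 3.2 Arbitrary Weights

We include the next statement to show that the exponent $1/3$ in our lower bounds cannot be raised. It uses neither DR nor the form of the constraint.

**Theorem 4.** *Let $f:\mathcal D(P)\to\mathbb R_+$ be monotone and submodular, and let a nonempty family of feasible ideals be known. With $O(n^2)$ queries and exponential time, one can find a feasible ideal of value $\Omega((n\log n)^{-1/3})\cdot OPT$ with probability at least $1-2^{-n}$.*

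Extend $f$ to all subsets by evaluating it on their downward closures. The extension is monotone and submodular, because closure commutes with unions and the closure of an intersection lies in the intersection of the closures. Let $L=8n$ and $j=\lceil(n\ln L)^{1/3}\rceil$.

> **Algorithm 2.** Let $\mathcal C$ be the family of feasible ideals. Repeat the following $2n$ times, or until $\mathcal C$ is empty, and then return the best ideal drawn.
>
> 1. Draw $S_1,\dots,S_L$ independently and uniformly from $\mathcal C$. Put $U_i=S_1\cup\dots\cup S_i$, with $U_0=\emptyset$.
> 2. Use queries to find $\beta=\max_i f(S_i)$ and $f(x\mid U_j)$ for all $x$.
> 3. For each $S\in\mathcal C$ and $i>j$, put $X_i=(S\cap S_i)\setminus U_{i-1}$ and $\mu_i=\max_{x\in X_i}f(x\mid U_j)$, where an empty maximum is $0$. Let $u(S)=j\beta+\sum_{i>j}\min\{\beta,|X_i|\mu_i\}$.
> 4. Delete every $S\in\mathcal C$ with $S\subseteq U_L$ and $u(S)\le9j\beta$.

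*Proof of Theorem 4.* Each round uses $O(n)$ queries. If $S\subseteq U_L$, then
$$f(S)\le f(U_j)+\sum_{i>j}f(X_i\mid U_j)\le u(S).$$
So once $\mathcal C$ is empty, the output has value at least $OPT/(9j)$. It suffices to show that a round deletes an independent uniform $S\in\mathcal C$ with probability at least $1/2$. The expected final size of $\mathcal C$ is then at most $2^{-n}$.

Let $p_x=\Pr[x\in S]$. Each of the following four events has probability at most $1/8$.

* $f(S)>\beta$. By symmetry, the probability is at most $1/(L+1)$.
* $S\not\subseteq U_L$. The probability is at most $\sum_xp_x(1-p_x)^L\le n/L$.
* $\sum_{i>j}i|X_i|>8n$. The expectation is at most $\sum_x\sum_{i\ge1}ip_x^2(1-p_x)^{i-1}\le n$, and Markov's inequality applies.
* $\sum_{i>j}\mu_i/i>8f(S)\ln L/j$. Condition on $S$. For $l\le j<i$, we have $\mu_i\le f(S\cap S_i\mid S\cap U_{l-1})$. The right side has the same expectation as $f(S\cap S_l\mid S\cap U_{l-1})$, and these $j$ terms sum to at most $f(S)$. Hence $\mathbb E\mu_i\le f(S)/j$, and Markov's inequality applies again.

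If none of these events occurs, the Cauchy–Schwarz inequality gives
$$u(S)-j\beta\le\sum_{i>j}\sqrt{\beta|X_i|\mu_i}\le\sqrt{\beta\cdot8n\cdot8\beta\ln L/j}\le8j\beta,$$
so $S$ is deleted. ∎

## 4 Knapsack Constraints on Distributive Lattices: Hardness

In this section $\varepsilon\in(0,1/3)$ is fixed, $n$ is sufficiently large in terms of $\varepsilon$, and $1\le d\le(\log n)^{1/3}$. Implied constants may depend on $\varepsilon$.

**Theorem 5.** *There are an $n$-element poset of height two, weights in $\{0,1\}$ and a budget $B$ with the following property. For every randomized algorithm making at most $n^d$ queries, there is a matroid rank function $f$, DR-submodular on $\mathcal D(P)$, such that the output $I$ satisfies*
$$w(I)\le(\log n)^3B\quad\text{and}\quad f(I)\ge n^{-1/3+\varepsilon}\,OPT$$
*with probability at most $1/n$. Only $(\log n)^{O(d^2)}$ elements have nonzero weight.*

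**Theorem 6.** *Let $1\le\rho\le n^{1/3-\varepsilon}$. There are an $n$-element poset of height two, weights in $\{1,\rho\}$ and a budget with the following property. For every randomized algorithm making at most $n^d$ queries, there is a monotone DR-submodular $f\ge0$ such that the output is feasible and has value at least*
$$(1+\varepsilon)(1-e^{-1/\rho})\,OPT$$
*with probability at most $1/n$.*

Since $1/n$ is negligible compared with both ratios, the theorems also limit guarantees in expectation, after adjusting $\varepsilon$. Both follow from the next lemma, which is proved in Section 5.

**Lemma 7.** *Let $\lambda=(\log n)^3$. There are positive integers $a,D,R$ with*
$$\lambda a\le D\le(\log n)^{O(d^2)}=n^{o(1)},\qquad n^{1/3-\varepsilon/2}\le R\le n^{1/3},$$
*and a finite set $\mathcal H$, such that the following holds for every integer $W\ge1$.*

*There is a poset $P_W$ of height two, with lower level $V$ and upper level $E$, where $|V|\le WD$ and $|E|\le n/\lambda$. There are matroid rank functions $r_0$ and $r_H$ $(H\in\mathcal H)$ on $V\cup E$, all bounded by $R$ and DR-submodular on $\mathcal D(P_W)$, such that:*

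* **(H1)** *Every ideal $I$ with $|I\cap V|\le\lambda Wa$ has $r_0(I\cap E)\le D$, and hence $r_0(I)\le|I\cap V|+D$.*
* **(H2)** *For every $H$, some ideal $O_H$ has $|O_H\cap V|=Wa$ and $|O_H\cap E|=r_H(O_H\cap E)=R$.*
* **(H3)** *For every $I\subseteq V\cup E$ and uniform $H\in\mathcal H$, we have $\Pr[r_H(I)\ne r_0(I)]\le n^{-d-2}$.*

The posets below have at most $n$ elements. We pad them to size $n$ with isolated elements, which the objective ignores and which receive the smallest permitted weight.

### 4.1 Proof of Theorem 5

Take $W=1$ and $B=a$. Give weight $1$ to the elements of $V$ and weight $0$ to those of $E$. Let $f=r_H$ for a uniform $H$. By (H2), $OPT=R$.

By (H3) and Lemma 2, the output satisfies $f(I)=r_0(I)$ except with probability $(n^d+1)n^{-d-2}\le1/n$. If also $w(I)\le\lambda B$, then (H1) gives
$$f(I)\le2D<n^{-1/3+\varepsilon}R.$$
By averaging, the probability bound holds for some fixed $H$. ∎

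**Corollary 8.** *For monotone submodular functions on the ideals of an $n$-element poset of height two, under a cardinality constraint, no algorithm with $n^d$ queries achieves the ratio $n^{-1/3+\varepsilon}$ with probability more than $1/n$ on every instance.*

*Proof.* Take $W=R$, the objective $f(I)=r_H(I\cap E)$ and the constraint $|I|\le Wa+R$. By (H2), $OPT=R$. Since $Wa+R\le\lambda Wa$, every feasible ideal has $r_0(I\cap E)\le D$. Conclude as above. ∎

### 4.2 Proof of Theorem 6

A single copy of $P_W$ would give a bound of about $1/\rho$. To reach $1-e^{-1/\rho}$, we take many copies and also hide which of them the optimum uses. The function that does this is of the type used in [11, 16].

*The instance.* Let
$$\eta=\varepsilon/4,\qquad k=\lceil(\log n)^2\rceil,\qquad L=\Big\lceil\frac{2\ln(1/\eta)}{\eta}\Big\rceil,\qquad W=\Big\lfloor\frac{\eta R}{\rho a}\Big\rfloor.$$
Since $R/\rho\ge n^{\varepsilon/2}$ and $a\le D=n^{o(1)}$, we have
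$$\frac{\eta R}{2\rho}\le Wa\le\frac{\eta R}{\rho},\qquad LD\le\frac{\eta R}{\rho}.\tag{2}$$

Let $P$ consist of $kL$ disjoint copies of $P_W$, indexed by pairs $(i,j)$ with $1\le i\le k$ and $1\le j\le L$. It has at most $kL(RD+n/\lambda)\le n$ elements. Lower elements have weight $\rho$, upper elements have weight $1$, and $B=(1+\eta)kR$.

Write $I_{ij}$ for the part of an ideal $I$ in copy $(i,j)$. Choose $H\in\mathcal H$ and $\sigma_1,\dots,\sigma_k\in\{1,\dots,L\}$ independently and uniformly. Define
$$\xi=\frac1{kR}\sum_i r_H(I_{i\sigma_i}),\qquad \zeta=\frac1{kR}\sum_i\sum_{j\ne\sigma_i}r_H(I_{ij}),\qquad z=\frac1{kR}\sum_{i,j}r_0(I_{ij}).$$
Note that $0\le\xi\le1$.

Let $\kappa(\xi)=e^{-\xi}$ on $[0,\eta]$, and continue along the tangent, so that $\kappa(\xi)=e^{-\eta}(1+\eta-\xi)$ on $[\eta,1]$. Then $\kappa$ is positive, decreasing and convex, and $\kappa(\xi)\le e^{-\xi}$. Put
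$$f(I)=\min\{1-\eta,\ 1-\kappa(\xi)e^{-\zeta}\},\qquad f_0(I)=\min\{1-\eta,\ 1-e^{-z}\}.$$

*The DR property.* Let $g=1-\kappa(\xi)e^{-\zeta}\ge0$. Adding an element raises either $\xi$ or $\zeta$, depending on its copy, by some $\Delta\in\{0,1/(kR)\}$. The gain in $g$ is
$$\big(\kappa(\xi)-\kappa(\xi+\Delta)\big)e^{-\zeta}\qquad\text{or}\qquad\kappa(\xi)e^{-\zeta}(1-e^{-\Delta}).$$
Both expressions are nonnegative and nonincreasing in $\xi$ and $\zeta$.

Now let $S\subseteq T$ and $x\preceq y$ be as in the definition of DR. Then $x$ and $y$ lie in the same copy. If $\Delta>0$ for $y$ at $T$, then $\Delta>0$ for $x$ at $S$, because $r_H$ is DR-submodular. So $g$ is monotone and DR-submodular. The same holds for $f$, since
$$f(x\mid S)=\min\big\{g(x\mid S),\ \max\{0,1-\eta-g(S)\}\big\}.$$
The argument applies equally to $f_0$.

*The gap.* Take $O_H$ in each copy $(i,\sigma_i)$. By (2), the weight is $k(\rho Wa+R)\le B$. This ideal has $\xi=1$ and $\zeta=0$. As $\kappa(1)\le\eta$, the optimum of $f$ is $1-\eta$.

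A feasible ideal $I$ has at most $B/\rho\le(4k/\eta)Wa\le\lambda Wa$ lower elements. Hence (H1) applies in every copy, and (2) gives
$$z\le\frac{B/\rho+kLD}{kR}\le\frac{1+2\eta}{\rho}.$$
By concavity of $1-e^{-z}$,
$$f_0(I)\le(1+2\eta)(1-e^{-1/\rho})<(1+\varepsilon)(1-e^{-1/\rho})(1-\eta).\tag{3}$$

*Indistinguishability.* Fix any ideal $I$. By (H3), except with probability $kLn^{-d-2}$, the functions $r_H$ and $r_0$ agree on all $I_{ij}$. In that case $\xi+\zeta=z$, and $\xi$ equals $\xi_0=\frac1{kR}\sum_ir_0(I_{i\sigma_i})$. There are two cases.

* If $z\ge\ln(1/\eta)$, then $\kappa(\xi)e^{-\zeta}\le e^{-z}\le\eta$. So $f(I)=f_0(I)=1-\eta$.
* Otherwise, $\xi_0$ is an average of $k$ independent variables in $[0,1]$, and its mean is $z/L\le\eta/2$. By Hoeffding's inequality, $\xi_0\le\eta$ except with probability $e^{-\eta^2k/2}$. Then $\kappa(\xi)=e^{-\xi}$, and again $f(I)=f_0(I)$.

By Lemma 2, the output satisfies $f(I)=f_0(I)$ except with probability
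$$(n^d+1)\big(kLn^{-d-2}+e^{-\eta^2k/2}\big)\le1/n.$$
The theorem follows from (3) by averaging over $H$ and $\sigma$. ∎

## 5 Constructing the Hard Instances

It remains to prove Lemma 7. The lower elements will be points over a finite field and the upper elements will be curves, each lying above its points. Every affordable set of points lies on a hypersurface of low degree, and so does every curve it contains. We obtain (H1) by giving low rank to the curves on each irreducible hypersurface. The function $r_H$ exempts one hypersurface.

### 5.1 Parameters

Let $m=1+\lceil4(d+3)/\varepsilon\rceil$, and let $q$ be the least power of two that exceeds $2\lambda(4m\log n)^m$. Let $h$ be the largest integer with $q^{3h}\le n/\lambda$, and let $\ell=\lceil(\varepsilon/4)\log_qn\rceil$. Put
$$a=q^m,\qquad b=q^{m+4},\qquad D=2bq,\qquad R=q^{h-\ell-1},\qquad\tau=R/b.$$

We have $m=O(d)$ and $\log q=O(d\log\log n)$. Therefore $\lambda a\le D\le(\log n)^{O(d^2)}=n^{o(1)}$. Moreover $R=n^{1/3-\varepsilon/4-o(1)}$, so the bounds on $R$ in Lemma 7 hold. Using $h\le\log n$, we also have, for large $n$,
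$$q>2\lambda(4hm)^m,\qquad h\ge\ell+m+6,\qquad q\le\tau,\qquad2\tau+1\le q^{h-2}.\tag{4}$$

### 5.2 Curves and Hypersurfaces

Let $\Lambda\subset\mathbb F_q[t]$ be the set of the $q^{2h}$ polynomials of degree less than $2h$. A *curve* is an element $\gamma$ of $\Omega=\Lambda^m$. Its set of points is
$$\Gamma(\gamma)=\{(s,\gamma(s)):s\in\mathbb F_q\}\subseteq\mathbb F_q^{m+1}.$$

Let $\mathcal A$ be the set of irreducible polynomials in $\mathbb F_q[t,X_1,\dots,X_m]$ that have total degree less than $q$ and involve some $X_i$, taken up to scalar multiples. Counting coefficients gives
$$\log|\mathcal A|\le q^{m+1}\log q\le q^{m+2}/2.\tag{5}$$
For $A\in\mathcal A$, let $Z(A)$ be the set of curves $\gamma$ for which $A(t,\gamma(t))$ is the zero polynomial.

**Lemma 9.** *Let $U\subseteq\mathbb F_q^{m+1}$ with $|U|\le\lambda q^m$. There is $J\subseteq\mathcal A$ with $|J|\le q$ such that every curve with $\Gamma(\gamma)\subseteq U$ lies in $\bigcup_{A\in J}Z(A)$.*

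*Proof.* Consider the monomials whose degree in $t$ is less than $q/2$ and whose degree in each $X_i$ is at most $q/(4hm)$. By (4), their number is at least
$$\frac q2\Big(\frac q{4hm}\Big)^m>\lambda q^m.$$
Hence a nonzero linear combination $G$ of them vanishes on $U$. Its total degree is less than $q$. Let $J$ consist of its irreducible factors that involve some $X_i$.

For any curve, $G(t,\gamma(t))$ has degree less than $q/2+2hm\cdot q/(4hm)=q$. If $\Gamma(\gamma)\subseteq U$, this polynomial has $q$ roots and is therefore zero. As $\mathbb F_q[t]$ is an integral domain, some irreducible factor $A$ of $G$ satisfies $A(t,\gamma(t))=0$. A factor in $t$ alone cannot do so, and thus $A\in J$. ∎

The next lemma is a standard consequence of Bézout's inequality [6], which we use in the following form. Over an algebraically closed field, define the degree of an affine algebraic set as the sum of the degrees of its irreducible components. Then $\deg(Y\cap Y')\le\deg Y\cdot\deg Y'$.

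**Lemma 10.** *Distinct $A,A'\in\mathcal A$ satisfy $|Z(A)\cap Z(A')|\le q^{2-4h}|\Omega|$.*

*Proof.* Let $K$ be the algebraic closure of $\mathbb F_q(t)$, and regard $\Omega$ as a grid in $K^m$. By Gauss's lemma, $A$ and $A'$ are coprime in $\mathbb F_q(t)[X_1,\dots,X_m]$, and they remain coprime over $K$. So the components of their common zero set have dimension at most $m-2$ and total degree at most $q^2$.

It suffices to show that an irreducible variety $Y$ of dimension $k$ contains at most $\deg Y\cdot|\Lambda|^k$ grid points. This is clear for $k=0$. For $k>0$, some coordinate is not constant on $Y$. Fixing it to any of the $|\Lambda|$ values leaves components of dimension at most $k-1$ and total degree at most $\deg Y$. Induction completes the proof. ∎

The hidden hypersurface is chosen from
$$\mathcal H=\Big\{X_m-\sum_{i<m}c_i(t)X_i\ :\ c_i\in\mathbb F_q[t],\ \deg c_i\le\ell\Big\}.$$
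These polynomials are monic and linear in $X_m$, and they have total degree at most $\ell+1<q$. They are therefore distinct members of $\mathcal A$, and
$$|\mathcal H|\ge q^{\ell(m-1)}\ge n^{d+3}.\tag{6}$$

Each $H\in\mathcal H$ has exactly $q^m=a$ zeros in $\mathbb F_q^{m+1}$, and these include all points of all curves in $Z(H)$. The map $\gamma\mapsto H(t,\gamma(t))$ is $\mathbb F_q$-linear, and its values have degree less than $2h+\ell$. Its kernel therefore satisfies
$$|Z(H)|\ge q^{-2h-\ell}|\Omega|.\tag{7}$$

### 5.3 The Poset

Let $E$ be a set of $q^{3h}$ elements, and assign a curve $\gamma_y$ to each $y\in E$. For $A\in\mathcal A$ and $J\subseteq\mathcal A$, put
$$E_A=\{y\in E:\gamma_y\in Z(A)\},\qquad E_J=\bigcup_{A\in J}E_A,\qquad\operatorname{ov}(J)=\sum_{A\in J}|E_A|-|E_J|.$$
The number $\operatorname{ov}(J)\ge0$ measures how much the sets $E_A$, $A\in J$, overlap.

**Lemma 11.** *The curves can be chosen so that*

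1. *$|E_H|\ge2R$ for every $H\in\mathcal H$, and*
2. *$\operatorname{ov}(J)\le b|J|$ for every $J\subseteq\mathcal A$ with $|J|\le2\tau+1$.*

*Proof.* Choose the curves independently and uniformly. By (7), $\mathbb E|E_H|\ge q^{h-\ell}=qR\ge q^{m+6}$. The Chernoff bound gives $\Pr[|E_H|<2R]\le\exp(-q^{m+6}/8)$. By (5), the first property fails with probability less than $1/2$.

Let $\nu(J)$ count the elements that lie in at least two of the sets $E_A$, $A\in J$. This is a binomial variable. For $1\le|J|\le2\tau+1$, Lemma 10 and (4) give
$$\mathbb E\,\nu(J)\le q^{3h}|J|^2q^{2-4h}\le|J|.$$
A binomial variable reaches a value $s$ that is at least six times its mean with probability at most $2^{-s}$. We apply this with $s=q^{m+2}|J|$. By (5), the sum of these probabilities over all $J$ is at most $\sum_{j\ge1}2^{-jq^{m+2}/2}<1/2$. We can thus fix curves that satisfy the first property and
$$\nu(J)\le q^{m+2}|J|\quad\text{whenever }|J|\le2\tau+1.\tag{8}$$

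To account for elements that lie in many sets, we use the sampling method of Clarkson and Shor [3]. Fix a nonempty $J$ with $|J|\le2\tau+1$. For $k\ge2$, let $n_k$ count the elements that lie in at least $k$ of its sets. Form $J'\subseteq J$ by keeping each member independently with probability $1/k$. An element counted by $n_k$ is counted by $\nu(J')$ with probability at least
$$\binom k2k^{-2}(1-1/k)^{k-2}=\tfrac12(1-1/k)^{k-1}>\tfrac16.$$
Applying (8) to $J'$ and taking expectations gives $n_k\le6q^{m+2}|J|/k$. Consequently,
$$\operatorname{ov}(J)=\sum_{k=2}^{|J|}n_k\le6q^{m+2}|J|\ln|J|\le b|J|,$$
where we used $\ln|J|\le h\ln q$ and $6h\le q$. ∎

Fix curves as in Lemma 11, and let $V=\mathbb F_q^{m+1}\times\{1,\dots,W\}$. The poset $P_W$ on $V\cup E$ has the relations $(v,i)\prec y$ for all $y\in E$, $v\in\Gamma(\gamma_y)$ and $1\le i\le W$, and no others. Its two levels have the sizes required in Lemma 7.

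### 5.4 The Rank Functions

For $I\subseteq V\cup E$ and $J\subseteq\mathcal A$, let
$$c(I,J)=2b|J|-\operatorname{ov}(J)+|I\setminus E_J|=|I\cup E_J|-\sum_{A\in J}\big(|E_A|-2b\big).\tag{9}$$
For $\mathcal B\subseteq\mathcal A$, define
$$r_{\mathcal B}(I)=\min\Big\{R,\ \min_{J\subseteq\mathcal B,\ |J|\le2\tau}c(I,J)\Big\}.$$
This is the construction of Balcan and Harvey [1], written as a minimum. We include the short verification.

**Lemma 12.** *The function $r=r_{\mathcal B}$ is a matroid rank function, and it is DR-submodular on $\mathcal D(P_W)$.*

*Proof.* By Lemma 11, $c(I,J)\ge b|J|$ for all $J$ in the minimum. Hence $r(\emptyset)=0$, and whenever $r(I)<R$, every minimizer has $|J|<\tau$. By (9), $r$ is integral and adding an element raises it by $0$ or $1$.

To prove submodularity, take sets $I,I'$. If one of them has value $R$, the inequality follows from monotonicity and $r\le R$. Otherwise, let $J,J'$ be minimizers for them. The second expression in (9) is a coverage function of the pair $(I,J)$ minus a modular function. Thus
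$$r(I)+r(I')\ge c(I\cup I',J\cup J')+c(I\cap I',J\cap J')\ge r(I\cup I')+r(I\cap I'),$$
where the last step uses $|J\cup J'|\le2\tau$. So $r$ is a matroid rank function.

This also proves the DR inequality for $x=y$. If $x\prec y$, then $x\in V$. Since $x$ lies in no $E_J$, we have $r(S+x)=\min\{R,r(S)+1\}$ whenever $x\notin S$. So either $r(x\mid S)=1$, or $r(S)=R$ and all gains at $T\supseteq S$ are zero. In both cases $r(x\mid S)\ge r(y\mid T)$. ∎

*Proof of Lemma 7.* Put $r_0=r_{\mathcal A}$ and $r_H=r_{\mathcal A\setminus\{H\}}$. Only (H1)–(H3) remain to be checked.

(H1) Let $U$ be the set of points all of whose $W$ copies lie in $I$. Then $|U|\le\lambda q^m$. Since $I$ is an ideal, $\Gamma(\gamma_y)\subseteq U$ for every $y\in I\cap E$. Lemma 9 gives $J$ with $|J|\le q\le\tau$ and $I\cap E\subseteq E_J$. Hence $r_0(I\cap E)\le c(I\cap E,J)\le2bq=D$.

(H2) Let $H\notin J$ and $|J|\le2\tau$. We have $|E_H\cap E_J|=\operatorname{ov}(J+H)-\operatorname{ov}(J)$. By Lemma 11,
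$$c(E_H,J)=|E_H|+2b|J|-\operatorname{ov}(J+H)\ge|E_H|-b\ge R.$$
So $r_H(E_H)=R$. Let $O_H$ consist of a basis of $E_H$ in this matroid, together with all $W$ copies of the $a$ zeros of $H$. This is an ideal with the required properties.

(H3) We always have $r_0\le r_H\le R$, so $r_0(I)=R$ implies $r_H(I)=R$. Otherwise, let $J$ be a minimizer for $r_0(I)$. Then $r_H(I)=r_0(I)$ for every $H\notin J$. Since $|J|<\tau\le n$, the claim follows from (6). ∎
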